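# Discovering Polarized Communities Below the $n^{1/4}$ Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

The 2-Polarized-Communities problem (2PC) asks for two groups of vertices in a signed network that are friendly inside and hostile to each other, while all other vertices stay neutral. Bonchi et al. introduced it and gave an $O(\sqrt n)$-approximation for networks with $n$ vertices. To our knowledge, the best published ratio is $\tilde O(n^{1/3})$. It comes from a semidefinite relaxation of Bhaskara et al., whose integrality gap on signed networks is $\tilde\Omega(n^{1/4})$.

We give a randomized polynomial-time algorithm with ratio $O(n^{23/94}\log^2 n)=O(n^{0.245})$ on every signed network. This is polynomially better than the previous ratio and than the gap of the previous relaxation. The algorithm rounds a stronger relaxation. Its analysis uses Hadamard powers of a dual solution to exploit the integrality of the adjacency matrix.

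## 1 Introduction

A dispute on a social platform usually involves a small share of the users. Two camps form, each supporting its own members and attacking the other, and everyone else stays out. When interactions are recorded as positive and negative edges, locating the camps becomes a problem on signed graphs. An algorithm must decide who takes part as well as who is on which side.

Bonchi, Galimberti, Gionis, Ordozgoiti and Ruffo [4] formalized this task as 2PC. One maximizes $x^TAx/x^Tx$ over nonzero $x\in\{-1,0,1\}^n$, where $A$ is the signed adjacency matrix. Their main theorem states that a randomized rounding of the leading eigenvector is an $O(\sqrt n)$-approximation. The problem is also the unweighted case of QP-Ratio, for which Bhaskara, Charikar, Manokaran and Vijayaraghavan [3] obtain ratio $\tilde O(n^{1/3})$. Here $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

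Both approaches are limited by their relaxations. On a star, the largest eigenvalue exceeds the optimum by a factor $\Omega(\sqrt n)$. On a randomly signed complete bipartite graph with sides $\sqrt n$ and $n$, the relaxation of [3] exceeds it by a factor $\tilde\Omega(n^{1/4})$.

We show that $n^{1/4}$ is not a limit for the problem itself. Our contributions are as follows.

- We give an $O(n^{23/94}\log^2 n)$-approximation for 2PC on all signed networks (Theorem 1). The ratio is also better than the $\tilde O(n^{1/4})$ that [3] obtains for bipartite networks.
- The guarantee holds against a relaxation with one additional constraint per vertex (Section 3). These constraints therefore lower the integrality gap by a polynomial factor.
- For real weights of maximum absolute value 1, the same ratio holds whenever the optimum is at least a sufficiently large constant times $n^{27/94}$ (Section 4.4).

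The results concern worst-case guarantees. The algorithm solves semidefinite programs, so it is slower than the spectral methods of [4], and we report no experiments.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 presents and analyzes the algorithm, and Section 5 lists open questions. Two auxiliary lemmas are proved in the Appendix.

## 2 Background and related work

**Polarized communities.** Besides their approximation result, Bonchi et al. [4] prove that 2PC is NP-hard. Later work treats more than two groups [12], communities around given seed vertices [13], and local search for an objective that favors balanced groups [1]. De Meijer et al. [7] solve ternary ratio problems exactly by branch and bound.

**Quadratic programs with a ratio objective.** If no vertex may be neutral, the denominator is fixed, and semidefinite programming gives an $O(\log n)$-approximation [6]. Bhaskara et al. [3] reduce QP-Ratio to this case by sampling vertices in proportion to the lengths of their vectors. Our Lemma 1 is their rounding step, restated.

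The constraint that we add to their relaxation is a signed version of a standard size constraint for densest $k$-subgraph. Conditioning a relaxation on a vertex is also familiar from that problem [2]. Candidates built from single columns have been combined with spectral candidates for sparse PCA [5] and for the $2\to q$ norm [8]. Those objectives are convex. Ours is indefinite, so we must also control the negative terms that a candidate creates.

**Hadamard products.** Räty, Sudakov and Tomon [11] and Jin, Milojević, Tomon and Zhang [10] use entrywise products of positive semidefinite matrices to study eigenvalues and cuts of graphs. In particular, [10] exploits the identity $A\circ A=A$ for unsigned graphs. Section 4.3 follows this idea, using the signed identities $A^{\circ3}=A^{\circ5}=A$ together with a standard error-reducing polynomial. We do not use the structure theorems of these papers.

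## 3 Problem statement

Let $G=(V,E_+,E_-)$ be a signed network on $V=\{1,\dots,n\}$ with at least one edge. Its adjacency matrix $A$ is symmetric with zero diagonal. The entry $A_{ij}$ is $1$ on positive edges, $-1$ on negative edges, and $0$ otherwise.

**Problem 1 (2PC [4]).** *Find a nonzero $x\in\{-1,0,1\}^n$ that maximizes the polarity $x^TAx/x^Tx$.*

We write $OPT$ for the maximum. A single edge gives polarity 1, so $OPT\ge1$.

Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $M_j$ for column $j$ of $M$, and $\langle M,M'\rangle=\sum_{ij}M_{ij}M'_{ij}$. The entrywise $d$-th power of $M$ is $M^{\circ d}$. All projectors are orthogonal, and all hidden constants are absolute. As usual, we treat semidefinite programs and eigendecompositions as solved exactly.

For $k\in\{2,\dots,n\}$ consider the relaxation

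$$
\begin{aligned}
\text{maximize}\quad&\langle A,X\rangle/k\\
\text{subject to}\quad&X\succeq0,\qquad \operatorname{tr}X=k,\\
&|X_{ij}|\le X_{jj}\le1&&\text{for all }i,j,\\
&\textstyle\sum_i|X_{ij}|\le kX_{jj}&&\text{for all }j.
\end{aligned}\tag{$\mathrm R_k$}
$$

If a solution $x$ has $k$ nonzero entries, then $xx^T$ is feasible. Hence the largest value $\lambda$ of these programs satisfies $\lambda\ge OPT$. Apart from fixing the scale by $k$, the last line is what we add to the relaxation of [3].

For a positive semidefinite matrix $Y$ define

$$
\operatorname{cost}(Y)=\max_i\sqrt{Y_{ii}}\cdot\sum_i\sqrt{Y_{ii}} .
$$

For example, $\operatorname{cost}(zz^T)=\|z\|_\infty\|z\|_1$. If $Y\ne0$, its *score* is $\langle A,Y\rangle/\operatorname{cost}(Y)$. A matrix of high score can be turned into a good solution.

**Lemma 1 (after [3]).** *Given $Y\succeq0$ of score $\theta>0$, a randomized polynomial-time algorithm finds a solution of expected polarity $\Omega(\theta/\log n)$.*

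We also use an auxiliary semidefinite program:

$$
a=\max\Big\{\langle A,Z\rangle:\ Z\succeq0,\ \sum_j\|Z_j\|\le1\Big\}.\tag{Aux}
$$

For $\tau=2^{-b}$ with $b=0,\dots,\lceil\log_2(4n^2)\rceil$, the *band* $Z^{(\tau)}$ is the part of the spectral decomposition of $Z$ with eigenvalues in $(\tau/2,\tau]$.

**Lemma 2.**

1. *Some band of an optimal solution of (Aux) has score $\Omega(a/\log n)$.*
2. *There are matrices $N\succeq0$ and $F$ such that $A=\frac12(F+F^T)-N$ and $\|F_j\|\le a$ for all $j$.*

## 4 Algorithm

The algorithm, Project-and-Perturb, builds a list of positive semidefinite matrices and rounds the one of highest score. Its parameters are

$$
\sigma=n^{1/47},\quad \rho=\sigma^{11.5}=n^{23/94},\quad m=\lceil\sigma^{24}\rceil,\quad r_1=\lceil\sigma^{23}\rceil,\quad r_2=\lceil\sigma^{13}\rceil .
$$

We first describe the objects from which the list is made.

**Vectors and columns.** Fix $k$ and a solution $X$ of $(\mathrm R_k)$ with value $\lambda$. Write $X=B^TB$, where $B$ has columns $v_1,\dots,v_n\in\mathbb R^n$, and put $p_j=X_{jj}$. The symbol $\mathbb E_j$ denotes expectation over an index $j$ drawn with probability $p_j/k$. Omitting indices with $p_j=0$, define

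$$
\mu_j=\frac{X_j}{p_j}=\frac{B^Tv_j}{p_j},\qquad K=\mathbb E_j\frac{v_jv_j^T}{p_j^2}=\sum_j\frac{v_jv_j^T}{kp_j}.
$$

The constraints of $(\mathrm R_k)$ give $\|\mu_j\|_\infty\le1$ and $\|\mu_j\|_1\le k$, and hence $\|\mu_j\|\le\sqrt k$.

Let $L$ consist of $m$ vertices with the largest values of $p_j$, and let $\Pi$ be the projector onto the coordinates in $L$. Then $p_j\le k/m$ for $j\notin L$.

**Two projectors.** Take orthonormal eigenvectors for the $r_1$ eigenvalues of largest absolute value of the principal submatrix of $A$ on $L$. Pad them with zeros and let $\mathcal U$ be their span. Let $S$ be the projector onto the orthogonal complement of $\mathcal U$ within the range of $\Pi$.

Put $W=BAS$. Its column space $\mathcal W$ has dimension at most $m$. Diagonalize the restriction of the quadratic form $K$ to $\mathcal W$. This gives an orthogonal decomposition $\mathcal W=\mathcal W_0\oplus\mathcal W_1$, with eigenvalues below $1/\sigma$ on $\mathcal W_0$ and at least $1/\sigma$ on $\mathcal W_1$. Define

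- $P_1$ as the projector onto $\mathcal W_0+B\,\mathcal U$;
- $P_2$ as the projector onto the span of $r_2$ leading eigenvectors of $B\Pi B^T$.

**Two perturbations per column.** Let $y_j=SA\mu_j$. If $y_j\ne0$, put

$$
u_j=y_j/\|y_j\|,\qquad J_j=\{i:|(u_j)_i|>\sigma^{-2.5}\}.
$$

Let $h_j$ be $u_j$ with its entries in $J_j$ set to zero. Let $h'_j$ have entries $\operatorname{sgn}((A\mu_j)_i)$ for $i\in J_j$, and zeros elsewhere.

> **Algorithm 1: Project-and-Perturb**
>
> Input: adjacency matrix $A$.
>
> 1. Solve (Aux). Start a list with the bands of its solution, and with $xx^T$ for a single-edge solution $x$ of polarity 1.
> 2. Solve $(\mathrm R_k)$ for every $k$. Keep the best pair $(k,X)$ and add $X$ to the list.
> 3. For $P\in\{P_1,P_2\}$, add $B^TPB$ and $(I-\Pi)B^T(I-P)B(I-\Pi)$.
> 4. For every $j$ with $p_j>0$ and $y_j\neq0$, every $w\in\{h_j,h_j'\}$, and every integer $b$ with $|b|\le\lceil\log_2n\rceil+1$, add $zz^T$, where $z=\mu_j+2^bw$.
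> 5. Apply Lemma 1 to a nonzero listed matrix of highest score, and output the result.

**Theorem 1.** *Project-and-Perturb runs in polynomial time. On every signed network, its output has expected polarity*

$$
\Omega\!\left(\frac{\lambda}{n^{23/94}\log^2n}\right).
$$

*In particular, it is an $O(n^{23/94}\log^2n)$-approximation for 2PC.*

Let $\alpha$ be the larger of $a$ and the highest score in the list. Then $\alpha\ge1$, and by Lemmas 1 and 2 the output has expected polarity $\Omega(\alpha/\log^2n)$. Our task is to prove $\lambda=O(\alpha\rho)$. We use two facts about $\alpha$. First,

$$
\langle A,Y\rangle\le\alpha\operatorname{cost}(Y)\quad\text{for every listed }Y.\tag{1}
$$

Second, by Lemma 2,

$$
A=H-N,\qquad H=\tfrac12(F+F^T),\qquad \|F_j\|\le\alpha,\qquad N\succeq0.\tag{2}
$$

Since $A_{ii}=0$, we have $N_{ii}=F_{ii}\le\alpha$, and so $|N_{ij}|\le\alpha$ for all $i,j$.

Section 4.1 reduces the task to bounding the contribution of the entries that touch $L$. Section 4.2 bounds it when $\alpha\ge\sigma^2$, using that the entries of $A$ are bounded. Section 4.3 bounds it when $\alpha\le\sigma^2$, using that they lie in $\{-1,0,1\}$.

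### 4.1 Reduction to the entries that touch $L$

Since $\|X_j\|\le p_j\sqrt k$ and $X$ is symmetric,

$$
\sum_{ij}|H_{ij}||X_{ij}|\le\sum_{ij}|F_{ij}||X_{ij}|\le\alpha\sum_j\|X_j\|\le\alpha k^{3/2}.\tag{3}
$$

Now $\lambda k+\langle N,X\rangle=\langle H,X\rangle$, and both terms on the left are nonnegative. Therefore

$$
\lambda\le\alpha\sqrt k,\qquad\langle N,X\rangle\le\alpha k^{3/2}.\tag{4}
$$

Also $\operatorname{cost}(X)\le\sqrt{nk}$, so (1) gives $\lambda\le\alpha\sqrt{n/k}$. Thus $\lambda\le\alpha\rho$ if $k\le\rho^2$ or $k\ge m$. Until the end of Section 4.3 we assume

$$
\sigma^{23}\le k\le m\le2\sigma^{24}.\tag{5}
$$

**Lemma 3.** *We have $0\preceq K\preceq I$ and $\mathbb E_j\,\mu_j\mu_j^T\preceq X$. Moreover, every projector $P$ satisfies*

$$
\sum_j\|Pv_j\|\le k\sqrt{\operatorname{tr}(PK)}.
$$

*Proof.* Discard the indices with $p_j=0$ and let $D=\operatorname{diag}(p_j)$. For every vector $z$,

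$$
z^TXz\le\sum_{ij}|X_{ij}|\frac{z_i^2+z_j^2}{2}\le k\,z^TDz.
$$

The matrix $K=BD^{-1}B^T/k$ has the same nonzero eigenvalues as $D^{-1/2}XD^{-1/2}/k$, so $0\preceq K\preceq I$. It follows that $\mathbb E_j\,\mu_j\mu_j^T=B^TKB\preceq X$. Finally, by Cauchy–Schwarz,

$$
\Big(\sum_j\|Pv_j\|\Big)^2\le\sum_jp_j\cdot\sum_j\frac{\|Pv_j\|^2}{p_j}=k^2\operatorname{tr}(PK).\qquad\square
$$

For $P\in\{P_1,P_2\}$ write

$$
Y=B^T(I-P)B,\qquad \widehat Y=Y-(I-\Pi)Y(I-\Pi).
$$

Thus $0\preceq Y\preceq X$, and $\widehat Y$ keeps exactly the entries of $Y$ with at least one index in $L$. For every symmetric $M$,

$$
\langle M,\widehat Y\rangle=2\operatorname{tr}(MY\Pi)-\langle M,\Pi Y\Pi\rangle.\tag{6}
$$

**Lemma 4.** *For both choices of $P$, we have $\lambda k\le O(\alpha\rho k)+\langle A,\widehat Y\rangle$.*

*Proof.* The projector $P_1$ is the sum of the projector onto $\mathcal W_0$ and a projector of rank at most $r_1$. Hence $\operatorname{tr}(P_1K)\le m/\sigma+r_1=O(\rho^2)$. Also $\operatorname{tr}(P_2K)\le r_2=O(\rho^2)$. Since $\|Pv_j\|\le1$, Lemma 3 gives $\operatorname{cost}(B^TPB)=O(\rho k)$.

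The matrix $(I-\Pi)Y(I-\Pi)$ has diagonal entries at most $k/m$ and trace at most $k$. Its cost is therefore at most $\sqrt{k/m}\sqrt{nk}\le\rho k$. Now apply (1) to the first two terms of

$$
X=B^TPB+(I-\Pi)Y(I-\Pi)+\widehat Y.\qquad\square
$$

### 4.2 The case of large $\alpha$

If $y_j$ is long, then one of the perturbations of $\mu_j$ has a high score. This limits the average length of the vectors $y_j$.

**Lemma 5.** *If $\alpha\ge\sigma^2$, then $\mathbb E_j\|y_j\|^2=O(\alpha^2k^2/\sigma^2)$.*

*Proof.* The nuclear norm of a matrix is at most the sum of its column norms. By (2), the nuclear norm of $\Pi A\Pi$ is therefore at most $\alpha m+\operatorname{tr}(\Pi N\Pi)\le2\alpha m$. The choice of $S$ then gives

$$
\|\Pi AS\|\le2\alpha m/r_1\le4\alpha\sigma.\tag{7}
$$

Define $\gamma_j=\mu_j^TN\mu_j+\alpha k^{3/2}$. Since $|\mu_j^TF\mu_j|\le\alpha\|\mu_j\|\|\mu_j\|_1\le\alpha k^{3/2}$, we have

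$$
-\mu_j^TA\mu_j\le\gamma_j,\qquad \alpha k\le\gamma_j\le2\alpha n^2,\qquad\mathbb E_j\gamma_j\le2\alpha k^{3/2}.\tag{8}
$$

The upper bound on $\gamma_j$ holds because the entries of $N$ are at most $\alpha$ in absolute value. The bound on the expectation follows from Lemma 3 and (4).

Fix $j$ with $y_j\ne0$ and drop the subscript. The unit vector $u$ lies in the range of $S$, so it is supported on $L$. Also $|J|\le\sigma^5$. We claim that both $w=h$ and $w=h'$ satisfy

$$
|w^TAw|+\alpha\|w\|_\infty\|w\|_1=O(\alpha\sigma^{9.5}).\tag{9}
$$

For $h'$, the left side is at most $\sigma^{10}+\alpha\sigma^5$, and $\sigma^{10}\le\alpha\sigma^8$. For $h$, let $u'=u-h$ be the restriction of $u$ to $J$. By (7) and $|A_{il}|\le1$,

$$
|h^TAh|\le|u^TAu|+2|u'^TAu|+\|u'\|_1^2\le12\alpha\sigma+\sigma^5.
$$

Moreover, $\|h\|_\infty\|h\|_1\le\sigma^{-2.5}\sqrt m=O(\sigma^{9.5})$. This proves (9).

For each step size $s=2^b$ tried by the algorithm, (1) gives

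$$
(\mu+sw)^TA(\mu+sw)\le\alpha(1+s\|w\|_\infty)(k+s\|w\|_1).
$$

Expanding, and using (8) and (9), we obtain

$$
2w^TA\mu\le\frac{2\gamma}{s}+O(s\alpha\sigma^{9.5})+\alpha\big(k\|w\|_\infty+\|w\|_1\big).
$$

By (8), the number $\sqrt{\gamma/(\alpha\sigma^{9.5})}$ lies in $[1/n,2n]$, so some step size is within a factor 2 of it. Put $\beta=\sqrt{\gamma\alpha\sigma^{9.5}}$. By (5), we have $\|h\|_1\le\sqrt m=O(k\sigma^{-2.5})$ and $\|h'\|_1\le k$. Hence

$$
h^TA\mu\le O(\beta+\alpha k\sigma^{-2.5}),\qquad h'^TA\mu\le O(\beta+\alpha k).
$$

Every entry of $A\mu$ has absolute value at most $\|\mu\|_1\le k$. Therefore

$$
\|y\|=u^TA\mu\le h^TA\mu+\Big(\sum_{i\in J}(A\mu)_i^2\Big)^{1/2}\le h^TA\mu+\sqrt{k\,h'^TA\mu}.
$$

Insert the two upper bounds, square, and use $k\beta\le k^2+\beta^2$. This gives

$$
\|y_j\|^2=O\big(\gamma_j\alpha\sigma^{9.5}+\alpha^2k^2\sigma^{-5}+\alpha k^2\big),
$$

which also holds when $y_j=0$. By (8) and $\sqrt k\ge\sigma^{11.5}$, the first term has expectation $O(\alpha^2k^2/\sigma^2)$. The other two terms are at most $\alpha^2k^2/\sigma^2$, the last one because $\alpha\ge\sigma^2$. $\square$

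**Proposition 1.** *If $\alpha\ge\sigma^2$ and $P=P_1$, then $|\langle A,\widehat Y\rangle|=O(\alpha\rho k)$.*

*Proof.* Put $Q=I-P_1$. Since $Q$ annihilates $B\,\mathcal U$, we have $QB\Pi=QBS$. Thus $\Pi Y\Pi=SYS$, and (7) gives

$$
|\langle A,\Pi Y\Pi\rangle|\le\|SAS\|\operatorname{tr}Y\le4\alpha\sigma k.
$$

For the other term of (6),

$$
|\operatorname{tr}(AY\Pi)|=|\operatorname{tr}(AB^TQBS)|=|\langle QW,QBS\rangle|\le\sqrt k\,\|QW\|_F.
$$

Let $P'$ be the projector onto $\mathcal W_1$. Since $Q$ annihilates $\mathcal W_0$, we have $QW=QP'W$. Every $z\in\mathcal W$ satisfies $\|P'z\|^2\le\sigma z^TKz$. Finally, $W^Tv_j/p_j=y_j$. These three facts and Lemma 5 give

$$
\|QW\|_F^2\le\sigma\operatorname{tr}(W^TKW)=\sigma\,\mathbb E_j\|y_j\|^2=O(\alpha^2k^2/\sigma).
$$

As $\sqrt k=O(\sigma^{12})$, we get $|\operatorname{tr}(AY\Pi)|=O(\alpha k\sigma^{11.5})$. Now use (6). $\square$

### 4.3 The case of small $\alpha$

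By (2), the matrix $-N$ approximates $A$ with error $H$. We apply a polynomial to the entries of $N$ so that the error becomes quadratic in $H$. The polynomial magnifies large entries, so we first show that there are few of them.

Call an entry of $N$ *tall* if its absolute value is at least $\sqrt{2\alpha}$. Put $T_{ij}=|N_{ij}|^5$ for tall entries, and $T_{ij}=0$ otherwise.

**Lemma 6.** *Every $Z\succeq0$ satisfies $\sum_{ij}T_{ij}|Z_{ij}|=O(\alpha^5\operatorname{tr}Z)$.*

*Proof.* Fix a row $i$ and a number $t\ge\sqrt{2\alpha}$. Suppose that exactly $\omega\geq1$ indices $j$ have $|N_{ij}|\ge t$. Let $\xi_j=\operatorname{sgn}N_{ij}$ for these indices, and $\xi_j=0$ otherwise. Cauchy–Schwarz for the form $N$ gives

$$
\omega^2t^2\le(\xi^TN_i)^2\le N_{ii}\,\xi^TN\xi\le\alpha\big(|\xi^TF\xi|+|\xi^TA\xi|\big)\le\alpha^2\omega^{3/2}+\alpha\omega^2.
$$

Since $\alpha\le t^2/2$, it follows that $\omega\le4\alpha^4/t^4$. The entries with absolute value in $[t,2t)$ therefore contribute at most $128\alpha^4t$ to row $i$ of $T$.

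Summing over the values $t=2^b\sqrt{2\alpha}\le\alpha$, where $b=0,1,\dots$, shows that each row sum of $T$ is at most $256\alpha^5$. The lemma follows because $T$ is symmetric and $|Z_{ij}|\le(Z_{ii}+Z_{jj})/2$. $\square$

**Proposition 2.** *If $\alpha\le\sigma^2$ and $P=P_2$, then $|\langle A,\widehat Y\rangle|=O(\alpha\rho k)$.*

*Proof.* Define $\Delta$ by

$$
A=-\tfrac52N^{\circ3}+\tfrac32N^{\circ5}+\Delta.\tag{10}
$$

We bound the inner product of each of the three terms with $\widehat Y$. Below, $d$ is 3 or 5.

*Entrywise estimates.* The polynomial $q(t)=(5t^3-3t^5)/2$ satisfies $q(t)=t$ and $q'(t)=0$ at $t=-1,0,1$. We have $N_{ij}=-A_{ij}+H_{ij}$ and $\Delta_{ij}=A_{ij}+q(N_{ij})$. Expanding around $-A_{ij}\in\{-1,0,1\}$ gives

$$
|\Delta_{ij}|=O(H_{ij}^2+|H_{ij}|^5),\qquad|N_{ij}^d-N_{ij}|=O(|H_{ij}|+|H_{ij}|^5).
$$

If the entry is not tall, then $|H_{ij}|\le1+\sqrt{2\alpha}\le3\sqrt\alpha$. If it is tall, both left sides are $O(T_{ij})$. Hence, for all $i,j$,

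$$
|\Delta_{ij}|=O(\alpha^{3/2}H_{ij}^2+T_{ij}),\tag{11}
$$

$$
|N_{ij}^d-N_{ij}|=O(|H_{ij}|+\alpha^{3/2}H_{ij}^2+T_{ij}),\tag{12}
$$

$$
|N_{ij}^d-N_{ij}|=O(\alpha^2|H_{ij}|+T_{ij}).\tag{13}
$$

*The error term.* We have $|Y_{ij}|\le|X_{ij}|+|v_i^TPv_j|\le p_j+\|Pv_j\|$. Using $H_{ij}^2\le(F_{ij}^2+F_{ji}^2)/2$, the symmetry of $Y$, and Lemma 3, we get

$$
\sum_{ij}H_{ij}^2|Y_{ij}|\le\sum_{ij}F_{ij}^2|Y_{ij}|\le\alpha^2\sum_j\big(p_j+\|Pv_j\|\big)\le\alpha^2k(1+\sqrt{r_2}).
$$

By (11), Lemma 6 and $\alpha\le\sigma^2$,

$$
|\langle\Delta,\widehat Y\rangle|=O(\alpha^{7/2}k\sqrt{r_2}+\alpha^5k)=O\big(\alpha k(\sigma^{5}\sigma^{6.5}+\sigma^8)\big)=O(\alpha\rho k).\tag{14}
$$

*The Hadamard powers on all vertices.* By the Schur product theorem [9], the entrywise product of positive semidefinite matrices is positive semidefinite. So $N^{\circ d}\succeq0$, and $Y\preceq X$ gives $0\le\langle N^{\circ d},Y\rangle\le\langle N^{\circ d},X\rangle$. As above, $\sum_{ij}H_{ij}^2|X_{ij}|\le\alpha^2k$. Combining this with (12), (3), (4) and Lemma 6 yields

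$$
\langle N^{\circ d},Y\rangle=O(\alpha k^{3/2}+\alpha^{7/2}k+\alpha^5k)=O(\alpha k\sigma^{12}).\tag{15}
$$

*The Hadamard powers on $L$.* The nonzero eigenvalues of $\Pi Y\Pi$ are those of $(I-P_2)B\Pi B^T(I-P_2)$. Since $B\Pi B^T$ has trace at most $k$, the choice of $P_2$ gives

$$
\|\Pi Y\Pi\|\le k/r_2,\qquad\|\Pi Y\Pi\|_F\le k/\sqrt{r_2}.
$$

By (2), we have $\operatorname{tr}(\Pi N\Pi)\le\alpha m$ and $\|\Pi H\Pi\|_F\le\alpha\sqrt m$. Write $N^{\circ d}=N+(N^{\circ d}-N)$ and use (13) and Lemma 6. We obtain

$$
\begin{aligned}
0\le\langle N^{\circ d},\Pi Y\Pi\rangle&\le\frac{\alpha mk}{r_2}+O\Big(\alpha^3k\sqrt{m/r_2}+\alpha^5k\Big)\\
&=O\big(\alpha k(\sigma^{11}+\sigma^{9.5}+\sigma^8)\big)=O(\alpha k\sigma^{11}).
\end{aligned}\tag{16}
$$

*Combining the bounds.* For $M\succeq0$, Cauchy–Schwarz gives

$$
|\operatorname{tr}(MY\Pi)|=|\langle M^{1/2}\Pi Y^{1/2},M^{1/2}Y^{1/2}\rangle|\le\sqrt{\langle M,\Pi Y\Pi\rangle\langle M,Y\rangle}.
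$$

Take $M=N^{\circ d}$. By (6), (15) and (16),

$$
|\langle N^{\circ d},\widehat Y\rangle|=O(\alpha k\sigma^{11.5})=O(\alpha\rho k).
$$

Together with (10) and (14), this proves the proposition. $\square$

### 4.4 Proof of Theorem 1

The algorithm solves $n$ semidefinite programs of polynomial size and lists $O(n\log n)$ matrices, each obtained by standard linear algebra. So it runs in polynomial time.

If (5) fails, Section 4.1 gives $\lambda\le\alpha\rho$. Otherwise, apply Lemma 4 with Proposition 1 if $\alpha\ge\sigma^2$, and with Proposition 2 if $\alpha<\sigma^2$. In every case $OPT\le\lambda=O(\alpha\rho)$. The output has expected polarity $\Omega(\alpha/\log^2n)$, and $\rho=n^{23/94}$. $\square$

Polarity never exceeds $n$, and the expected polarity of the output is $\Omega(1/\log n)$. Hence the best of polynomially many repetitions of the last step achieves the guarantee with high probability.

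**Weighted networks.** Suppose that $A$ has real entries, scaled so that $\max_{ij}|A_{ij}|=1$. Only Proposition 2 uses integrality. The other arguments remain valid, and they also apply when $\alpha$ is replaced by any larger number, since this preserves (1) and (2). Thus $OPT=O(\rho\max\{\alpha,\sigma^2\})$. The guarantee of Theorem 1 therefore holds whenever $OPT\ge C\rho\sigma^2=Cn^{27/94}$, for a sufficiently large constant $C$.

## 5 Conclusions and future work

We have shown that 2PC can be approximated within $O(n^{0.245})$ in polynomial time. This improves on the ratios $O(\sqrt n)$ of [4] and $\tilde O(n^{1/3})$ of [3], and it is below the integrality gap of the relaxation in [3].

We do not claim that the exponent $23/94$ is optimal. One source of loss is the factor $\alpha^{3/2}$ in (11), which a decomposition (2) with bounded entries would remove. We also leave open whether a ratio of $n^{1/4-\varepsilon}$ is possible for all weighted networks, and whether Theorem 1 extends to more than two communities. For applications, the main question is how much of the guarantee can be kept at the running time of an eigenvector computation.

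## A Appendix

**Rounding (Lemma 1).** We use the following theorem of Charikar and Wirth [6]. Let $M$ be a symmetric matrix of order $\nu\ge2$ with zero diagonal. A randomized polynomial-time algorithm finds $x\in\{-1,1\}^\nu$ with

$$
\mathbb E[x^TMx]\ge\Omega(1/\log\nu)\cdot\max\{\langle M,Z\rangle:Z\succeq0,\ Z_{ii}=1\text{ for all }i\}.
$$

*Proof of Lemma 1.* Scaling does not change the score, so assume $\max_iY_{ii}=1$. Discard the indices with $Y_{ii}=0$. Put $t_i=\sqrt{Y_{ii}}$ and $Z_{ij}=Y_{ij}/(t_it_j)$. Then $Z\succeq0$ has unit diagonal.

Form a random set $R$ by including each index $i$ independently with probability $t_i$. Since $A$ has zero diagonal,

$$
\mathbb E\Big[\sum_{i,j\in R}A_{ij}Z_{ij}-\frac\theta2|R|\Big]=\langle A,Y\rangle-\frac\theta2\sum_it_i=\frac\theta2\sum_it_i>0.
$$

The method of conditional expectations finds a set $R$ for which the bracket is positive. Such a set has at least two elements. Apply the theorem of [6] to the principal submatrix of $A$ on $R$, and set $x_i=0$ outside $R$. Then $x^Tx=|R|$ and $\mathbb E[x^TAx]=\Omega(\theta|R|/\log n)$. $\square$

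**The auxiliary program (Lemma 2).**

*Proof of part 1.* If $x$ is a single-edge solution of polarity 1, then $xx^T/(2\sqrt2)$ is feasible for (Aux). Hence $a\ge1/\sqrt2$.

Let $Z$ be optimal. Since $\operatorname{tr}Z\le\sum_j\|Z_j\|\le1$, its eigenvalues lie in $[0,1]$. Those that belong to no band sum to at most $1/(4n)$. As $\|A\|\le n$, they contribute at most $1/4\le a/2$ to $\langle A,Z\rangle$. So some band satisfies $\langle A,Z^{(\tau)}\rangle=\Omega(a/\log n)$.

Comparing eigenvalues gives $Z^{(\tau)}\preceq\tau I$ and $Z^{(\tau)}\preceq(2/\tau)Z^2$. Since $(Z^2)_{jj}=\|Z_j\|^2$,

$$
\operatorname{cost}(Z^{(\tau)})\le\sqrt\tau\cdot\sqrt{2/\tau}\sum_j\|Z_j\|\le\sqrt2.
$$

This band therefore has score $\Omega(a/\log n)$. $\square$

*Proof of part 2.* Consider the set of symmetric matrices

$$
\mathcal K=\Big\{\tfrac12(F+F^T)-N:\ \|F_j\|\le a\text{ for all }j,\ N\succeq0\Big\}.
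$$

It is the sum of a compact convex set and a closed convex cone, so it is closed and convex. If $A\notin\mathcal K$, some symmetric $Z$ satisfies

$$
\langle A,Z\rangle>\sup_{M\in\mathcal K}\langle M,Z\rangle.
$$

The supremum is finite only if $Z\succeq0$, and in that case it equals $a\sum_j\|Z_j\|$. After scaling $Z$, this contradicts the definition of $a$. $\square$
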